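\documentclass[journal,draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfM}{\mathbf{M}}

\title{The Optimal Trade-off Between Rate, Error and Conditioning in Linear Approximate Ring All-Reduce}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Munim and Ramamoorthy showed that $N$ workers on a ring can approximate the sum of their gradients at normalized communication rate $1+(N-2)/c$, where $c$ is the number of chunks. For error $O(\epsilon)$, their construction has condition numbers of order $\epsilon^{-r_\star}$ with $r_\star=\lceil c/N\rceil-1$, so the exponent is unbounded as the rate approaches one. We give a protocol with the same rate and number of rounds, and less storage, whose end-to-end condition number is $O(1/\epsilon)$ with a constant that depends only on $N$. For fixed $N$ and $c$, no choice of matrices in the earlier protocol improves on the exponent $r_\star$ in this measure.

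We then determine the trade-off over all linear ring protocols. For $N\ge3$, error at most $\epsilon\le1/10$ and rate at most $\rho$, where $1<\rho<2(N-1)/N$, the least end-to-end condition number is $N\max\{1,(2-\rho)/\epsilon\}$ up to absolute constant factors. For $\rho\ge2(N-1)/N$ it is of order $N$. Thus the optimal exponent jumps from zero to one immediately below the rate of the basic Ring All-Reduce. Finally, on every fixed strongly connected network, each throughput below the cut-set bound is achievable for long gradients with condition number $O(1/\epsilon)$. All results concern linear protocols over the reals, and communication is counted in real numbers rather than bits.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In data-parallel training, each of $N$ workers $W_0,\dots,W_{N-1}$ computes a gradient $g_i\in\mathbb R^d$ on its share of a mini-batch. Every worker needs the sum $g_0+\dots+g_{N-1}$ before it can update the model. This exchange, called All-Reduce, is repeated in every iteration and can dominate the training time when the links are slow.

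{\noindent\bf Background and Motivation:} The basic Ring All-Reduce \cite{PY} first accumulates each chunk of the sum at one worker and then circulates it. Each link carries $2(N-1)/N$ reals per coordinate. Munim and Ramamoorthy \cite{MR} showed that almost half of this can be saved if a small error is allowed. Their protocol, CERAR, splits the gradients into $c>N$ chunks, runs for $c+N-2$ rounds, and has arbitrarily small error \cite[Thm.~1]{MR}.

The price is numerical. Under a nonsingularity assumption, their construction with error $O(\epsilon)$ has encoding matrices with condition number $\Theta(\epsilon^{-r_\star})$, where $r_\star=\lceil c/N\rceil-1$ \cite[Thm.~2, Cor.~1]{MR}. Each additional group of $N$ chunks therefore costs another factor of $1/\epsilon$. We ask how much of this ill-conditioning is inherent in the problem.

{\noindent\bf Problem Formulation:} Throughout, $N\ge3$, worker indices are taken modulo $N$, and $\norm{\cdot}$ is the Euclidean or spectral norm. A \emph{linear protocol} is a fixed finite sequence of transmissions, each of one real number from one worker to another. Every transmitted value, and every final estimate $\hat g_i$, is a fixed linear function of the worker's own gradient and the values it has already received.

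To model rounding, we add a perturbation $z_\nu$ to the $\nu$-th transmission. Stack the gradients, estimates, received values and perturbations into vectors $g,\hat g,y,z$. Then
\begin{equation}
y=Ag+Fy+z,\qquad \hat g=A'g+F'y,
\label{eq:model}
\end{equation}
where $F$ is strictly lower triangular. Put
\[
X=(I-F)^{-1}A,\qquad \Lambda=F'(I-F)^{-1},\qquad T=A'+F'X .
\]
Then $Xg$ lists the unperturbed messages, and $\hat g=Tg+\Lambda z$. The desired map is $J=\one\one^T\otimes I_d$, which has norm $N$. We define the \emph{error} and the \emph{end-to-end condition number} by
\begin{equation}
\mathrm{err}=\frac{\norm{T-J}}{N},\qquad \kappa=\frac{\norm{\Lambda}\,\norm{X}}{N}.
\label{eq:defs}
\end{equation}
If the messages have relative accuracy $u$, meaning that $\norm z\le u\norm{Xg}$, then
\[
\norm{\hat g-Jg}\le(\mathrm{err}+u\kappa)\,N\norm g .
\]
Unlike the condition number of an encoding matrix, $\kappa$ is defined for every linear protocol, and it accounts for amplification at the relays. Proposition~\ref{prop:cerar} shows that for CERAR it has the same exponent $r_\star$ as the condition numbers used in \cite{MR}.

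In a \emph{ring protocol}, $W_i$ transmits only to $W_{i+1}$. Its \emph{rate} is the largest number of reals carried by a link, divided by $d$. Let $\kappa^\star(N,\rho,\epsilon)$ be the infimum of $\kappa$ over all $d$ and all linear ring protocols with rate at most $\rho$ and error at most $\epsilon$.

{\noindent\bf Related Work:} The closest work is \cite{MR}, from which we take the problem and the idea that a worker can cancel its own contribution when it returns around the ring. That paper proves that linear protocols with small error have rate at least one. It does not give a lower bound on conditioning for general linear protocols.

For exact All-Reduce over finite fields, Zhou and Sun \cite{ZS} give a cut-set bound and an achievable bound based on reducing and then broadcasting. On the directed ring these differ by the factor $2(N-1)/N$. Bandwidth-optimal exact schedules are studied in \cite{BC,Yang}, and the number of bits needed for lossy averaging in \cite{SE}. Approximate real solutions of network coding problems appear in \cite{SM}. Algebraic complexity offers a familiar analogue, in which an approximate algorithm saves operations by using coefficients that grow as the error vanishes \cite{Bini}.

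Our tools also have precedents. Subtracting a known signal from a superposition is the basis of analog network coding \cite{KGK}. Lemma~\ref{lem:tellegen} is a form of Tellegen's theorem for signal-flow graphs \cite{CO}, and Jackson \cite{Jackson} used sensitivities to bound the roundoff noise of digital filters from below. For general networks we use the generic linear codes of Koetter and M\'edard \cite{KM}.

{\noindent\bf Main Contributions:}
(i) For every $c>N$ we attain the rate and round count of CERAR with $\kappa=O(1/\epsilon)$, uniformly in $c$ and $d$ (Theorem~\ref{thm:protocol}). Every CERAR design with small error has exponent at least $r_\star$ (Proposition~\ref{prop:cerar}), so the exponent strictly improves whenever $c>2N$.
(ii) We determine $\kappa^\star(N,\rho,\epsilon)$ up to absolute constant factors for all $N\ge3$, $\rho>1$ and $0<\epsilon\le1/10$ (Theorem~\ref{thm:main}). In particular, for fixed $N$ no rate below $2(N-1)/N$ is compatible with $\kappa=o(1/\epsilon)$ as $\epsilon\downarrow0$.
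(iii) On any fixed strongly connected network, we approach the cut-set bound with $\kappa=O(1/\epsilon)$. We show that this order is necessary at every throughput above a partition bound (Theorem~\ref{thm:network}).

\section{The Superposed Ring All-Reduce Protocol}
\label{sec:protocol}

The protocol lets the broadcast of one chunk share its messages with the reduction of the next chunk, which is scaled down by a factor $t$. It has three parameters: an integer $m\ge1$, an overlap $h\in\{0,\dots,N-2\}$, and the scale $t\in(0,1]$. Define
\[
\ell=2N-2-h\ge N,\qquad r_k=N-1+(k-1)\ell\quad(1\le k\le m),\qquad L=r_m+N-1 .
\]

{\noindent\bf Initialization:} Split $g_i$ into $c=Nm$ chunks $g_i[a,k]$ of length $p=d/c$, where $0\le a<N$ and $1\le k\le m$. Worker $W_i$ keeps $g_i[a,k]$ in a slot $D_i[a,k]$ and has one further buffer $C_i$.

There are $N$ \emph{tokens}, each a vector of length $p$. Token $a$ starts at $W_a$, advances by one link per round, and handles the chunks with first index $a$. Every link therefore carries one token in each of the $L$ rounds. Algorithm~\ref{alg} gives the updates. For each $(a,k)$, a worker uses $g_i[a,k]$ once, at a step in $(r_k-N,r_k]$. It writes its estimate once, at a step in $[r_k,r_k+N)$, and does so after that use. Hence the estimates can overwrite the gradient.

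\begin{algorithm}[t]
\caption{Superposed Ring All-Reduce at worker $W_i$}
\label{alg}
\begin{algorithmic}[1]
\State $C_i\gets0$
\For{$\tau=0,\dots,L$}
\State \textbf{if} $\tau\ge1$: send $C_i$ to $W_{i+1}$, then receive from $W_{i-1}$ into $C_i$
\State $a\gets(i-\tau)\bmod N$
\State \textbf{if} $\tau=r_k+N$ for some $k<m$: $C_i\gets C_i-D_i[a,k]$ \Comment{Cancel}
\State \textbf{if} $r_k<\tau<r_k+N$ for some $k$: $D_i[a,k]\gets C_i$ \Comment{Read}
\State \textbf{if} $r_k-N<\tau\le r_k$ for some $k$: $C_i\gets C_i+t\,D_i[a,k]$ \Comment{Add}
\State \textbf{if} $\tau=r_k$ for some $k$: $C_i\gets C_i/t$, then $D_i[a,k]\gets C_i$ \Comment{Rescale}
\EndFor
\State Output the slots $D_i[a,k]$ as $\hat g_i$
\end{algorithmic}
\end{algorithm}

\subsection{Illustrative Example with $N=4$, $c=8$, $L=10$}

Take $m=2$ and $h=2$, so that $r_1=3$ and $r_2=7$. Write $v_i=g_i[0,1]$ and $w_i=g_i[0,2]$, with sums $v$ and $w$. Token $0$ evolves as follows.
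\begin{center}
\begin{tabular}{clll}
\toprule
Round & Receiver & Message & Action of the receiver\\
\midrule
1 & $W_1$ & $tv_0$ & adds $tv_1$\\
2 & $W_2$ & $t(v_0+v_1)$ & adds $tv_2$\\
3 & $W_3$ & $t(v_0+v_1+v_2)$ & adds $tv_3$, rescales, stores $v$\\
4 & $W_0$ & $v$ & reads, adds $tw_0$\\
5 & $W_1$ & $v+tw_0$ & reads, adds $tw_1$\\
6 & $W_2$ & $v+t(w_0+w_1)$ & reads, adds $tw_2$\\
7 & $W_3$ & $v+t(w_0+w_1+w_2)$ & cancels $v$, adds $tw_3$, rescales, stores $w$\\
8--10 & $W_0,W_1,W_2$ & $w$ & reads\\
\bottomrule
\end{tabular}
\end{center}
Two runs of the basic protocol would take $12$ rounds. Here $W_1$ and $W_2$ pay for the saving with an error of order $t$.

Suppose that a perturbation in round 2 corrupts the value of $v$ stored by $W_3$. The same corrupted value is sent in round 4 and subtracted in round 7, so $w$ is unaffected. A perturbation is thus multiplied by $1/t$ at most once, however many chunks follow.

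\subsection{Discussion of the protocol}

\begin{prop}
\label{prop:basic}
Algorithm~\ref{alg} has rate $L/(Nm)$, where $L=2N-2+(m-1)\ell$, and satisfies
\[
\norm{T-J}\le th,\qquad \norm X\le2N,\qquad \norm\Lambda\le(1+\sqrt2)N/t .
\]
In particular, $\mathrm{err}\le th/N$ and $\kappa\le5N/t$.
\end{prop}

\begin{proof}
Different tokens and coordinates do not interact, so it suffices to consider token $0$ with $p=1$. Let $s_k=\sum_ig_i[0,k]$, and let $\sigma_k$ be the value stored at step $r_k$. Set $r_0=0$, $\sigma_0=0$ and $r_{m+1}=L$. For $0\le k\le m$ and $r_k<\tau\le r_{k+1}$, the value received in round $\tau$ is
\begin{equation}
y_\tau=\one_{\{\tau\le r_k+N\}}\,\sigma_k+t\sum_{r_{k+1}-N<j<\tau}g_j[0,k+1]+\sum_{r_k<j\le\tau}z_j ,
\label{eq:token}
\end{equation}
where the middle term is absent for $k=m$. For $1\le k<m$, the worker that stored $\sigma_k$ removes it at step $r_k+N\le r_{k+1}$. Each worker adds its chunk exactly once during the steps in $(r_{k+1}-N,r_{k+1}]$. Therefore
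\begin{equation}
\sigma_{k+1}=s_{k+1}+t^{-1}\sum_{r_k<j\le r_{k+1}}z_j\qquad(0\le k<m).
\label{eq:sigma}
\end{equation}
The $N$ estimates of $s_k$ are $\sigma_k$ and the values $y_\tau$ with $r_k<\tau<r_k+N$.

Each matrix considered below consists of one block for each $k$, and distinct blocks share no rows or columns. Its norm is thus the largest norm of a block. An $n_1\times n_2$ block with entries in $[0,b]$ has norm at most $b\sqrt{n_1n_2}$.

The matrix $T-J$ comes from the middle term of \eqref{eq:token}. For an estimate of $s_k$, this term involves only pairs with $r_k+N-2-h<j<\tau<r_k+N$. There are at most $h$ such values of $j$ and $h$ of $\tau$, so $\norm{T-J}\le th$.

The matrix $X$ is the sum of two matrices, given by the first two terms of \eqref{eq:token}. Their blocks have size at most $N\times N$ and entries at most $1$ and $t$, respectively. Hence $\norm X\le2N$.

The matrix $\Lambda$ is also a sum of two matrices. The first comes from \eqref{eq:sigma} and has blocks of size at most $N\times\ell$ with entries $1/t$. The second comes from the last term of \eqref{eq:token} and has blocks of size at most $N\times N$ with entries at most $1$. Since $\ell\le2N$, we get $\norm\Lambda\le\sqrt2N/t+N$.
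\end{proof}

Full overlap, $h=N-2$, gives $L=c+N-2$. The next theorem also removes the requirement that $N$ divide $c$. As in \cite{MR}, we assume $c\mid d$, and the storage rate is the space taken by a worker's $p$-length vectors, divided by $d$. The proof is in Appendix~\ref{app:protocol}.

\begin{theorem}
\label{thm:protocol}
For each $N\ge3$ there is a constant $\gamma_N$ with the following property. For all $c>N$ and $0<\epsilon\le1$, there is a linear ring protocol with $c+N-2$ rounds, rate $1+(N-2)/c$, storage rate $1+1/c$, and
\[
\mathrm{err}\le\epsilon,\qquad \kappa\le5\gamma_NN/\epsilon .
\]
If $N\mid c$, then $\gamma_N$ can be replaced by $1$. Moreover, no linear ring protocol with error below $1/N$ and $c+N-2$ rounds of equal-length messages has a smaller rate.
\end{theorem}

For comparison, CERAR has storage rate $1+N/c$. When $N\mid c$, our protocol also needs no encoding or decoding matrices, and each worker performs $O(d)$ arithmetic operations.

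\begin{remark}
The stability is a property of the closed loop. For $h=N-2$, the rescaling worker computes $\sigma_{k+1}=(y_{r_{k+1}}-\sigma_k)/t+g_i[a,k+1]$. With the received values held fixed, this recursion has gain $1/t$ at every step. We therefore do not claim that one worker's decoding map is well conditioned in isolation. In an actual run, any change in $\sigma_k$ reappears in $y_{r_{k+1}}$ and cancels. The following bound, proved in Appendix~\ref{app:float}, confirms that this also protects against local rounding.
\end{remark}

\begin{prop}
\label{prop:float}
Run Algorithm~\ref{alg} in floating-point arithmetic in which every operation has relative error at most $u$ and messages are delivered unchanged. Suppose that $t$ and the gradient entries are floating-point numbers, that the entries lie in $[-1,1]$, and that $7Nu\le t\le1$. Then, for every $m$, each output entry is within $Nt+13N^2u/t$ of the true sum.
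\end{prop}

If $Nu\le1/49$, a choice of $t\in[\sqrt{Nu},2\sqrt{Nu}]$ thus gives the average gradient to within $15\sqrt{Nu}$ per entry, at rates arbitrarily close to one.

We next compare with CERAR in a common measure. A CERAR design consists of encoding matrices $\bfU_i$ and decoding matrices $\bfR_i$, and $\bfM_i$ is the matrix that describes the observations of $W_i$. These are recalled in Appendix~\ref{app:cerar}, which proves the next result. We write $\kappa_2$ for the ratio of the extreme singular values.

\begin{prop}
\label{prop:cerar}
Let $c>N$, $r_\star=\lceil c/N\rceil-1$ and $0<\epsilon\le1/(4N^2)$. Every CERAR design with error at most $\epsilon$ satisfies, for all $i$,
\[
\min\bigl\{\kappa_2(\bfU_i),\ 2\sqrt N\,\kappa_2(\bfM_i),\ 2N\kappa\bigr\}\ \ge\ (4N^2\epsilon)^{-r_\star}.
\]
\end{prop}

For fixed $N$ and $c$, the construction of \cite[Cor.~1]{MR} has $\norm{\bfU_i}=O(\epsilon^{-r_\star})$ and $\norm{\bfR_i}=O(1)$, and hence $\kappa=O(\epsilon^{-r_\star})$. So $r_\star$ is the exact exponent of CERAR, and optimizing its matrices cannot lower it.

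\subsection{Trade-off between rate, error and conditioning}
\label{sec:tradeoff}

We now turn to lower bounds for arbitrary linear protocols. These hold for a quantity that is no larger than $\kappa$. For a link $e=(a,b)$, let $P_e$ be the diagonal zero-one matrix that selects the transmissions from $W_a$ to $W_b$. Define
\begin{equation}
\Psi_e=\Lambda P_eX,\qquad \mu=\frac1N\max_{|\theta_e|\le1}\Bigl\lVert\sum_e\theta_e\Psi_e\Bigr\rVert\ \le\ \kappa .
\label{eq:mu}
\end{equation}
The matrix $\Psi_e$ is the derivative of $T$ with respect to a common gain applied to all messages on $e$. Its rank is at most the number of reals sent on $e$. Rescaling individual messages does not change $\mu$, so our bounds do not depend on how messages are normalized.

For $f\in\mathbb R^N$, let $\Pi_f=\mathrm{diag}(f)\otimes I_d$, and write $[\Pi_f,T]=\Pi_fT-T\Pi_f$.

\begin{lemma}
\label{lem:tellegen}
Every linear protocol satisfies $[\Pi_f,T]=\sum_{e=(a,b)}(f_b-f_a)\Psi_e$ for all $f\in\mathbb R^N$.
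\end{lemma}

\begin{proof}
Let $S$ and $Q$ be the diagonal matrices whose $\nu$-th entries are the values of $f$ at the sender and at the receiver of transmission $\nu$. Since each worker uses only its own gradient and its own received values, \eqref{eq:model} satisfies
\[
SA=A\Pi_f,\qquad SF=FQ,\qquad \Pi_fA'=A'\Pi_f,\qquad \Pi_fF'=F'Q .
\]
Using $F'=\Lambda(I-F)$ and $A=(I-F)X$, we obtain
\[
[\Pi_f,T]=F'QX-\Lambda SA=\Lambda\bigl((I-F)Q-S(I-F)\bigr)X=\Lambda(Q-S)X .\qedhere
\]
\end{proof}

Partition the workers into $K\ge2$ groups, each of size at least $N_0\ge1$. An ordered pair $e=(\alpha,\beta)$ of distinct groups is an \emph{arc} if some real is sent from $\alpha$ to $\beta$. For an arc $e$, let $\Psi_e$ denote the sum of the matrices in \eqref{eq:mu} over the links from $\alpha$ to $\beta$.

\begin{lemma}
\label{lem:key}
Suppose that every group is incident with at most $\Delta$ arcs, and that $\norm{\Psi_e}\le M$ for every arc. Suppose also that $\norm{T-J}\le\eta$, where $2\eta<\sqrt{NN_0}$. If fewer than $2(K-1)d$ reals are sent between distinct groups, then
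\[
2\Delta^2M\eta\ \ge\ \bigl(\sqrt{NN_0}-2\eta\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Put $E=T-J$ and $\omega=\sqrt{NN_0}-2\eta>0$. By the singular value decomposition, $\Psi_e=\tilde\Lambda_e\tilde X_e$ with inner dimension $\operatorname{rank}\Psi_e$, where both factors have norm at most $\sqrt M$. Place the $\tilde\Lambda_e$ side by side to form $\tilde\Lambda$, and stack the $\tilde X_e$ to form $\tilde X$. The inner dimension $n$ of this pair is less than $2(K-1)d$.

Let $\mathcal Z$ be the space of inputs $g$ that are constant on each group and satisfy $\sum_ig_i=0$. It has dimension $(K-1)d$, and $J$ vanishes on it. We first show that
\begin{equation}
\omega^2\norm g^2\le2\Delta M\,\lVert\tilde Xg\rVert^2,\qquad
\omega^2\norm g^2\le2\Delta M\,\lVert\tilde\Lambda^Tg\rVert^2\qquad(g\in\mathcal Z).
\label{eq:inj}
\end{equation}
Let $\Pi_\alpha$ be the orthogonal projection onto the coordinates of group $\alpha$. For $g\in\mathcal Z$,
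\[
[\Pi_\alpha,T]g=-J\Pi_\alpha g+\Pi_\alpha Eg-E\Pi_\alpha g .
\]
Since $g$ is constant on $\alpha$, we have $\norm{J\Pi_\alpha g}^2=N|\alpha|\norm{\Pi_\alpha g}^2$. When the vectors are stacked over $\alpha$, the first term on the right therefore has norm at least $\sqrt{NN_0}\norm g$. Each of the other two has norm at most $\eta\norm g$. Hence
\[
\sum_\alpha\norm{[\Pi_\alpha,T]g}^2\ge\omega^2\norm g^2 .
\]
On the other hand, Lemma~\ref{lem:tellegen} expresses $[\Pi_\alpha,T]g$ as a signed sum of the vectors $\tilde\Lambda_e\tilde X_eg$ over the arcs incident with $\alpha$. By the Cauchy--Schwarz inequality,
\[
\norm{[\Pi_\alpha,T]g}^2\le\Delta M\sum_{e\ni\alpha}\lVert\tilde X_eg\rVert^2 .
\]
Each arc has two ends, so summing over $\alpha$ gives the first inequality in \eqref{eq:inj}. The second follows by transposing the identity of Lemma~\ref{lem:tellegen} and repeating the argument, since $J^T=J$.

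Next, color the groups greedily with the $\Delta+1$ values $-\Delta/2,-\Delta/2+1,\dots,\Delta/2$, so that the ends of each arc get different values. Let $f$ give each worker the value of its group. By Lemma~\ref{lem:tellegen},
\[
[\Pi_f,T]=\tilde\Lambda D\tilde X ,
\]
where $D$ is diagonal and its diagonal entries have absolute value at least one.

By \eqref{eq:inj}, the subspaces $D\tilde X\mathcal Z$ and $\tilde\Lambda^T\mathcal Z$ of $\mathbb R^n$ both have dimension $(K-1)d$. As $n<2(K-1)d$, there are $g,g'\in\mathcal Z$ with $D\tilde Xg=\tilde\Lambda^Tg'\ne0$. Using $Jg=Jg'=0$ and $\norm{\Pi_f}\le\Delta/2$, we find
\[
\lVert\tilde\Lambda^Tg'\rVert\,\lVert\tilde Xg\rVert
\le\lVert\tilde\Lambda^Tg'\rVert\,\lVert D\tilde Xg\rVert
=g'^T[\Pi_f,T]g=g'^T[\Pi_f,E]g\le\Delta\eta\norm{g'}\norm g .
\]
Together with \eqref{eq:inj}, this gives $\omega^2\le2\Delta^2M\eta$.
\end{proof}

Cutting the ring into about $2/(2-\rho)$ consecutive groups gives a bound that Algorithm~\ref{alg} matches with overlap $h\approx N(2-\rho)$. This yields our main result, proved in Appendix~\ref{app:main}.

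\begin{theorem}[Optimal trade-off]
\label{thm:main}
Let $N\ge3$, $\rho>1$ and $0<\epsilon\le1/10$, and define
\[
\Gamma(N,\rho,\epsilon)=
\begin{cases}
N\max\left\{1,\dfrac{2-\rho}{\epsilon}\right\}, & \rho<\dfrac{2(N-1)}{N},\\[3mm]
N, & \rho\ge\dfrac{2(N-1)}{N}.
\end{cases}
\]
Then
\[
\frac{\Gamma(N,\rho,\epsilon)}{1800}\ \le\ \kappa^\star(N,\rho,\epsilon)\ \le\ 5\,\Gamma(N,\rho,\epsilon).
\]
The lower bound also holds with $\mu$ in place of $\kappa$.
\end{theorem}

\begin{remark}
Below the rate of the basic protocol we have $N(2-\rho)>2$, so $\kappa^\star\ge1/(900\epsilon)$. This holds even if only one real per link is saved, however large $d$ is. At the other end, $\kappa^\star\le5N/\epsilon$ for every $\rho>1$. For fixed $N$ and $\rho$, the optimal exponent of $1/\epsilon$ is therefore zero or one, and no intermediate value occurs.
\end{remark}

\subsection{Extension to general networks}
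\label{sec:network}

Suppose now that the link from $W_a$ to $W_b$ carries up to $n_{ab}$ reals per round, where $n_{ab}$ is a nonnegative integer. Assume that the network is strongly connected. A protocol with $L$ rounds has \emph{throughput} $d/L$. Define
\[
\lambda=\min_{\mathcal S}\sum_{a\in\mathcal S,\,b\notin\mathcal S}n_{ab},\qquad
\lambda_0=\min_{\mathcal P}\frac{n(\mathcal P)}{2(|\mathcal P|-1)} .
\]
Here $\mathcal S$ ranges over nonempty proper sets of workers, and $\mathcal P$ over partitions into at least two groups. The quantity $n(\mathcal P)$ is the total capacity of the links between distinct groups. The number $\lambda$ is the cut-set bound of \cite{ZS}. Appendix~\ref{app:network} proves the following.

\begin{theorem}
\label{thm:network}
Fix a network as above.
\begin{enumerate}
\item[(i)] For each $\lambda'<\lambda$ there are constants $C$ and $d_0$ such that, for all $d\ge d_0$ and $0<\epsilon\le1$, some linear protocol has throughput at least $\lambda'$, error at most $\epsilon$, and $\kappa\le C/\epsilon$.
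\item[(ii)] No linear protocol with error below $1/N$ has throughput above $\lambda$.
\item[(iii)] If $0<\epsilon\le1/(4\sqrt N)$, every linear protocol with error at most $\epsilon$ and throughput above $\lambda_0$ has $\kappa\ge\mu\ge1/(32N^3\epsilon)$.
\end{enumerate}
\end{theorem}

Thus the least condition number is $\Theta(1/\epsilon)$ at every throughput strictly between $\lambda_0$ and $\lambda$. If $n_{ab}=n_{ba}$ for all $a,b$, then throughputs approaching $\lambda_0$ are attained exactly by reducing and broadcasting along spanning trees \cite[Thm.~4.2]{Yang}. On such networks $\lambda_0$ is therefore precisely the point at which the exponent jumps. For example, the complete network with unit capacities has $\lambda_0=N/2$ and $\lambda=N-1$.

\section{Conclusions and Future Work}

For linear ring protocols on $N$ workers, a condition number of order $1/\epsilon$ is both necessary and sufficient at every rate strictly between $1$ and $2(N-1)/N$. Theorem~\ref{thm:main} also gives the dependence on $N$ and on the rate, up to absolute constants that we have not optimized. On general networks the constants in Theorem~\ref{thm:network} depend on the network, and we have not determined the behavior below $\lambda_0$ when the capacities are asymmetric. Our results are theoretical, and they do not assert a saving in bits over quantized or nonlinear methods. Measuring the running time of Algorithm~\ref{alg} on GPU clusters is a natural next step.

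\appendix

\subsection{Proof of Theorem~\ref{thm:protocol}}
\label{app:protocol}

Take $h=N-2$ and $t=\epsilon$. If $N\mid c$, the achievability claims follow from Proposition~\ref{prop:basic} with $m=c/N$.

In general, write $c=(m-1)N+q$ with $1\le q\le N$. For each such $q$, fix an $N\times q$ matrix $V$ with $\norm V=1$ whose $q\times q$ submatrices are all invertible. A scaled Vandermonde matrix with distinct nodes will do. Let $\gamma_N\ge1$ be the largest norm of the inverse of such a submatrix, over all $q$.

Each worker uses its first $(m-1)N$ chunks as the $g_i[a,k]$ with $k<m$. For $g_i[a,m]$ it uses the combination of its last $q$ chunks given by row $a$ of $V$, formed when needed. Run Algorithm~\ref{alg} and stop after round
\[
r_m+q-1=mN+q-2=c+N-2 .
\]
By then all estimates with $k<m$ have been written. In steps $r_m,\dots,r_m+q-1$, each worker also obtains the estimate with $k=m$ from $q$ distinct tokens. It inverts the corresponding submatrix of $V$ to get the sums of the last $q$ chunks.

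The added encoding has norm at most one, and the added decoding has norm at most $\gamma_N$. The decoding acts only on the estimates with $k=m$, which are exact when $z=0$ by \eqref{eq:token} and \eqref{eq:sigma}. Hence the bounds on $\norm{T-J}$ and $\norm X$ in Proposition~\ref{prop:basic} persist, and the bound on $\norm\Lambda$ is multiplied by at most $\gamma_N$. The last $q$ chunks are not needed after the addition at step $r_m$, so the $q$ estimates can overwrite them. The inversion can be done in place, one coordinate at a time. Each worker therefore stores $c+1$ vectors of length $p$.

For the final claim, let each link carry $\tilde c$ reals in each of $c+N-2$ rounds. The gradient $g_{i+1}$ must cross $N-1$ links to reach $W_i$, so it influences only the last $c$ messages that $W_i$ receives. The block of $T$ that maps $g_{i+1}$ to $\hat g_i$ thus has rank at most $c\tilde c$. If $\mathrm{err}<1/N$, this block is at distance less than one from $I_d$ and is invertible. So $c\tilde c\ge d$, and the rate $(c+N-2)\tilde c/d$ is at least $1+(N-2)/c$. \hfill$\square$

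\subsection{Proof of Proposition~\ref{prop:float}}
\label{app:float}

Consider one token and one coordinate. Let $\sigma_k$ now denote the computed value, with $\sigma_0=0$. We show by induction that $|\sigma_k|\le2N$.

After step $r_k$ and before the next rescaling, there are at most $N$ multiplications by $t$, $N$ additions and one subtraction. If these were exact, starting from the computed $\sigma_k$, the token would have magnitude at most $2N+tN\le3N$ throughout. Each multiplication contributes an error of at most $u$. As long as the accumulated error is at most $N$, each addition or subtraction contributes at most $4Nu$. The accumulated error is thus at most
\[
Nu+4N(N+1)u\le6N^2u\le N ,
\]
so the proviso holds at every operation.

The value passed to the next rescaling is therefore $ts_{k+1}+\xi$ with $|\xi|\le6N^2u$. Since $|s_{k+1}+\xi/t|\le2N$, we obtain
\[
|\sigma_{k+1}-s_{k+1}|\le6N^2u/t+2Nu\le7N^2u/t\le N .
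\]
This completes the induction. Every other estimate of $s_k$ differs from $\sigma_k$ by at most $th+6N^2u$. Its error is hence at most $Nt+13N^2u/t$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:cerar}}
\label{app:cerar}

We recall the following from \cite[Sec.~II]{MR}; it suffices to take $p=1$. Worker $W_i$ encodes its gradient, written as a row, by the $c\times c$ matrix $\bfU_i$. It observes the $L=c+N-2$ received values and its own last encoded chunk, and it decodes with the $(L+1)\times c$ matrix $\bfR_i$. The $Nc\times(L+1)$ matrix $\bfM_i$ has block rows $[\,0_{c\times s}\ \ \bfU_{i-1-s}\ \ 0_{c\times(N-1-s)}]$ for $0\le s<N$. The value sent by $W_i$ in round $k+1$ is the value it received in round $k$ plus terms that depend only on its own gradient.

Let $\mathcal W_s(\bfR_i)$ consist of rows $s,\dots,s+c-1$ of $\bfR_i$, numbered from zero. The blocks of $T$ are the transposes of
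\[
Q_{i,s}=\bfU_{i-1-s}\mathcal W_s(\bfR_i).
\]
Hence $\norm{Q_{i,s}-I}\le\eta$, where $\eta=N\epsilon\le1/(4N)\le1/12$. In particular, each $\bfU_k$ has an inverse $\bfV_k$.

The next step is a quantitative version of the overlapping-window argument in \cite[Lemma~1]{MR}. Write $\bfV_k[j]$ for row $j$ of $\bfV_k$. The windows $\mathcal W_0(\bfR_{k+1})=\bfV_kQ_{k+1,0}$ and $\mathcal W_1(\bfR_{k+1})=\bfV_{k-1}Q_{k+1,1}$ overlap. Therefore, for $0\le j\le c-2$,
\[
\bfV_k[j+1]=\bfV_{k-1}[j]\,S_k,\qquad S_k=Q_{k+1,1}Q_{k+1,0}^{-1},\qquad \norm{S_k-I}\le\frac{2\eta}{1-\eta}.
\]
Applying this $N$ times gives $\bfV_k[j+N]=\bfV_k[j]D$ for $0\le j<c-N$, where $D=S_{k-N+1}\cdots S_k$. Moreover,
\[
\norm{D-I}\le e^{2N\eta/(1-\eta)}-1\le4N\eta ,
\]
because $2N\eta/(1-\eta)\le\frac{24}{11}N\eta\le\frac6{11}$ and $e^x-1\le\frac32x$ on $[0,\frac6{11}]$. Since $r_\star N\le c-1$, we can take the finite difference
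\[
\sum_{j=0}^{r_\star}(-1)^{r_\star-j}\binom{r_\star}{j}\bfV_k[jN]=\bfV_k[0](D-I)^{r_\star}.
\]
The coefficient vector on the left has norm at least one. Thus $\sigma_{\min}(\bfV_k)\le\norm{\bfV_k}(4N\eta)^{r_\star}$, which gives $\kappa_2(\bfU_k)\ge(4N^2\epsilon)^{-r_\star}$.

For the other two bounds, note that $\norm{\bfR_i}\ge\norm{\mathcal W_0(\bfR_i)}\ge(1-\eta)\norm{\bfV_{i-1}}$. We also have $\norm{\bfM_i}\ge\norm{\bfU_{i-1}}$ and
\[
\sigma_{\min}(\bfM_i)\norm{\bfR_i}\le\norm{\bfM_i\bfR_i}\le(1+\eta)\sqrt N .
\]
Hence $\kappa_2(\bfM_i)\ge\kappa_2(\bfU_{i-1})/(2\sqrt N)$.

Finally, if only $g_{i-1}$ is nonzero, the first $c$ values received by $W_i$ are its encoding by $\bfU_{i-1}$. So $\norm X\ge\norm{\bfU_{i-1}}$. For $1\le k\le c$, perturb the value received by $W_i$ in round $k$ by $\zeta_k$, and the value received by $W_{i+1}$ in round $k+1\le L$ by $-\zeta_k$. Only the observations of $W_i$ change, and its output changes by $(\zeta_1,\dots,\zeta_c)\mathcal W_0(\bfR_i)$. Therefore $\norm\Lambda\ge(1-\eta)\norm{\bfV_{i-1}}/\sqrt2$, and $\kappa\ge\kappa_2(\bfU_{i-1})/(2N)$. \hfill$\square$

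\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Write $\delta=2-\rho$. The case $\rho<2(N-1)/N$ corresponds to $2/N<\delta<1$.

{\noindent\bf Upper bound:} If $\rho\ge2(N-1)/N$, apply Proposition~\ref{prop:basic} with $m=1$, $h=0$ and $t=1$. Otherwise, take
\[
h=\lfloor N\delta\rfloor-1\in\{1,\dots,N-2\},\qquad t=\min\{1,N\epsilon/h\}.
\]
As $m\to\infty$, the rate tends to $(2N-1-\lfloor N\delta\rfloor)/N<\rho$, so it is at most $\rho$ for large $m$. The error is at most $th/N\le\epsilon$, and
\[
\kappa\le5\max\{N,h/\epsilon\}\le5N\max\{1,\delta/\epsilon\}.
\]

{\noindent\bf Lower bound at every rate:} Consider a linear ring protocol with error at most $\epsilon$. Let $\Psi_j$ be the matrix in \eqref{eq:mu} for the link from $W_j$ to $W_{j+1}$. If $f\in\mathbb R^N$ has mean $\bar f$, then $[\Pi_f,J]=(f\one^T-\one f^T)\otimes I_d$. Hence
\begin{equation}
\norm{[\Pi_f,J]}=\sqrt N\,\lVert f-\bar f\one\rVert,\qquad \norm{[\Pi_f,T-J]}\le2N\epsilon\max_i|f_i| .
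\label{eq:comm}
\end{equation}
Take $f_i=\frac N{2\pi}\cos\frac{2\pi i}N$. Then $|f_{i+1}-f_i|\le1$, $\bar f=0$ and $\norm f=\frac N{2\pi}\sqrt{N/2}$. By Lemma~\ref{lem:tellegen} and \eqref{eq:comm},
\begin{equation}
\mu\ \ge\ \frac{\norm{[\Pi_f,T]}}N\ \ge\ \frac N{2\pi}\Bigl(\frac1{\sqrt2}-2\epsilon\Bigr)\ \ge\ \frac N{13}.
\label{eq:base}
\end{equation}

{\noindent\bf Lower bound for $2/N<\delta<1$:} It remains to prove $\mu\ge N\delta/(1800\epsilon)$ when the rate is at most $\rho$. If $\epsilon>\delta/10$, this follows from \eqref{eq:base}. Assume that $\epsilon\le\delta/10$.

We first bound the individual link matrices. For $i\ne j$, let $f$ equal $\frac12$ on $W_{i+1},\dots,W_j$ and $-\frac12$ elsewhere. Lemma~\ref{lem:tellegen} gives $\Psi_i-\Psi_j=[\Pi_f,T]$. By \eqref{eq:comm}, this has norm at most $N/2+N\epsilon\le0.6N$. Using \eqref{eq:base},
\[
\norm{\Psi_i}\le\Bigl\lVert\frac1N\sum_j\Psi_j\Bigr\rVert+0.6N\le\mu+0.6N\le9\mu .
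\]

Now let $K=\lfloor2/\delta\rfloor+1$. Then $3\le K\le N$, $K\le3/\delta$ and $K\delta>2$. Split the ring into $K$ groups of consecutive workers, each of size at least
\[
N_0=\lfloor N/K\rfloor\ge\frac N{2K}\ge\frac{N\delta}6 .
\]
Exactly $K$ links join distinct groups, and together they carry at most $K(2-\delta)d<2(K-1)d$ reals. Since $\epsilon\le\sqrt\delta/10$,
\[
\sqrt{NN_0}-2N\epsilon\ge N\sqrt\delta\Bigl(\frac1{\sqrt6}-\frac15\Bigr)\ge\frac{N\sqrt\delta}5 .
\]
Lemma~\ref{lem:key} with $\Delta=2$, $M=9\mu$ and $\eta=N\epsilon$ gives $72\mu N\epsilon\ge N^2\delta/25$. This is the required bound, and $\kappa\ge\mu$ completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:network}}
\label{app:network}

{\noindent\bf Part (i):} Fix an integer $B\ge1$ with $\lambda B/(B+N-2)>\lambda'$, and put $q=\lambda B$. An \emph{epoch} consists of $B+N-2$ rounds in which all links are fully used. In an epoch, $W_j$ starts with a vector $u_j\in\mathbb R^q$ and ends by forming a vector $v_j\in\mathbb R^q$. Treat all coefficients of the transmissions and of the $v_j$ as variables. Without perturbations, $v_i=\sum_jH_{ij}u_j$, and the entries of the $q\times q$ matrices $H_{ij}$ are polynomials in these variables.

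For $i\ne j$, Menger's theorem gives $\lambda$ paths from $W_j$ to $W_i$ that jointly respect the capacities. Each has at most $N-1$ links, so it can deliver $B$ reals within the epoch. Some choice of the variables therefore gives $H_{ij}=I$, and $\det H_{ij}$ is a nonzero polynomial. As in \cite{KM}, we can fix real coefficients for which all these determinants are nonzero at once.

For $j\ne0$, let $W_j$ multiply its starting vector by $H_{0j}^{-1}$ and its final vector by $H_{j0}^{-1}$. Let $W_0$ subtract $H_{00}u_0$ from its final vector. With perturbations $z$, the modified epoch satisfies
\[
v_0=\sum_{j\ne0}u_j+Z_0z,\qquad v_i=u_0+\sum_{j\ne0}H'_{ij}u_j+Z_iz\quad(i\ne0),
\]
for matrices $H'_{ij}$ and $Z_i$ that do not depend on $d$ or $\epsilon$.

Pad each gradient with zeros and split it into $m=\lceil d/q\rceil$ chunks $g_j[k]\in\mathbb R^q$, with sums $s_k$. Set $\sigma_0=0$ and $g_j[m+1]=0$. In epoch $k=0,\dots,m$, use $u_0=\sigma_k$ and $u_j=tg_j[k+1]$ for $j\ne0$, where $0<t\le1$. Let $z^{(k)}$ be the perturbations in that epoch. For $k<m$, worker $W_0$ then sets
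\[
\sigma_{k+1}=g_0[k+1]+v_0/t=s_{k+1}+t^{-1}Z_0z^{(k)} ,
\]
and uses this as its estimate of $s_{k+1}$. For $k\ge1$, each other worker estimates $s_k$ by
\[
v_i=s_k+t\sum_{j\ne0}H'_{ij}g_j[k+1]+t^{-1}Z_0z^{(k-1)}+Z_iz^{(k)} .
\]
The unperturbed messages of epoch $k$ are fixed linear functions of $s_k$ and the $tg_j[k+1]$, with $s_0=0$.

Thus $T-J$, $X$ and $\Lambda$ each have at most two nonzero block diagonals when indexed by $k$. Their norms are at most $C_1t$, $C_1$ and $C_1/t$, respectively, for a constant $C_1\ge1$ that is independent of $m$ and $t$. Choosing $t=\epsilon/C_1$ gives $\mathrm{err}\le\epsilon$ and $\kappa\le C_1^3/\epsilon$. The throughput is $d/((m+1)(B+N-2))$, which exceeds $\lambda'$ for large $d$.

{\noindent\bf Part (ii):} Let $\mathcal S$ attain $\lambda$, and take $j\in\mathcal S$ and $i\notin\mathcal S$. If only $g_j$ is nonzero, then $\hat g_i$ is a linear function of the at most $\lambda L$ reals that leave $\mathcal S$. The block of $T$ from $g_j$ to $\hat g_i$ is invertible when $\mathrm{err}<1/N$. Hence $d\le\lambda L$.

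{\noindent\bf Part (iii):} Let $\mathcal P$ attain $\lambda_0$, and put $K=|\mathcal P|$. If $d/L>\lambda_0$, then at most $n(\mathcal P)L<2(K-1)d$ reals pass between distinct groups. Apply Lemma~\ref{lem:key} with $N_0=1$, $\Delta=2N$, $M=N\mu$ and $\eta=N\epsilon\le\sqrt N/4$. It gives $8N^4\mu\epsilon\ge N/4$, which is the claim. \hfill$\square$

\end{document}
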